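# Adornments Are Asymptotically Tight for Datalog under Polynomial Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fattebert et al. bound the size of a recursively defined relation by adorning it with conjunctive queries that subsume it. Their bounds use only the cardinalities of the inputs. We prove that non-recursive adornments also suffice for much richer statistics. For every positive, constant-free datalog query, we compute a sequence of unions of conjunctive queries that subsume it and whose worst-case size exponents converge to that of the query. The same sequence works for every finite set of bounds $N^b$, with $b>0$, that includes the input cardinalities. The bounds may concern degrees and $\ell_p$-norms of degree sequences, with any number of conditioning attributes, on input relations or on conjunctive views. For statistics on input relations, the exponent therefore equals the supremum of the entropic bounds of the query's expansions, and the supremum of their polymatroid bounds is an upper bound computable to any precision.

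We also study two other settings. Under unary functional dependencies that hold up to subpolynomial multiplicity, the exponent is a computable rational number, whereas a single exact key makes it uncomputable. On sparse random databases, we determine the typical and the expected exponent, except at countably many densities on each ray.

## 1 Introduction

A query optimizer that supports recursion needs to know how large recursively defined relations can become. For a conjunctive query (CQ), this question has a well-developed answer. The AGM bound is tight when only the input cardinalities are known [5]. Under functional dependencies [16, 17], degree constraints [4], and $\ell_p$-norms of degree sequences [3], the entropic bound is asymptotically tight. Its relaxation, the polymatroid bound, can be computed by linear programming.

Far less is known about recursion. Seshadri and Naughton [23] found the expected sizes of three particular recursions. Cucumides, Reutter, and Vrgoč [13] extended the AGM bound to conjunctive regular path queries. Fattebert, Jiang, Koch, Pichler, and Wang [1] recently gave bounds for arbitrary datalog programs. They adorn each IDB predicate with CQs whose union subsumes it, and they bound these CQs by edge covers.

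Edge covers use cardinalities and nothing else. We ask whether non-recursive adornments can extract everything that finer statistics imply about a recursive query. There are two reasons for doubt. First, Chaudhuri and Kolaitis [9] showed that broad classes of programs cannot be approximated by a union of CQs (UCQ) with bounded relative error on every database. Second, a datalog query is the union of infinitely many CQs, its *expansions*, and this union can be polynomially larger than each of its members.

**Example 1.1.** The following program computes reachability along edges that carry a common label $g$:

$$
P(g,x,y)\gets e(g,x,y),\qquad P(g,x,y)\gets P(g,x,z),e(g,z,y),\qquad q(x,y)\gets P(g,x,y).
$$

Suppose that $e$ has at most $N$ tuples, that each label occurs in at most $N^{1/2}$ of them, and that each pair $(g,x)$ occurs in at most $N^\gamma$.

The adornment $q(x,y)\gets e(\_,x,\_),e(\_,\_,y)$ of [1] gives the bound $N^2$. The adornment $q(x,y)\gets e(g,x,\_),e(g,\_,y)$ gives $N^{3/2}$. The latter bound is attained by $N^{1/2}$ disjoint cycles of length $N^{1/2}$, each with its own label.

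The expansion for paths of length $\ell$ has at most $N^{1+(\ell-1)\gamma}$ answers. For $\gamma=0$, every expansion is thus much smaller than $q$. For $\gamma>0$, one sufficiently long expansion already has $\Omega(N^{3/2})$ answers: for each label, send $\Theta(N^{1/2})$ sources to the root of a tree with branching at most $N^\gamma$ and $\Theta(N^{1/2})$ leaves.

Our main result, Theorem 4.6, says that the behavior at $\gamma>0$ is universal. Let $q$ be a positive, constant-free datalog query. Impose finitely many bounds $N^b$, with $b>0$, on cardinalities, degrees, or $\ell_p$-norms of input relations and UCQ views, including a cardinality bound for each input. Write $\omega$ for the worst-case size exponent under these bounds. Then

$$
\sup_{E\text{ an expansion of }q}\omega(E)\;=\;\omega(q)\;=\;\lim_{d\to\infty}\omega(U_d),
$$

where the UCQs $U_d\supseteq q$ are computable from the program alone and the rate of convergence is explicit. Approximating the exponent of a recursive query therefore reduces to approximating exponents of CQs. For statistics on input relations, this extends the entropic and polymatroid bounds to datalog.

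The proof starts from the wildcards of [1]. Replacing enough variables by wildcards turns an expansion into one of finitely many CQs, but it can greatly increase the output size. Since expansions have bounded treewidth, there are several sets of variables that each suffice for this purpose, while every variable lies in only a small fraction of the sets. We take a power of the database with one coordinate per set and allow a wildcard value in a few coordinates of each element. The original expansion has many answers on this power, and the statistics hardly change in the exponent. The argument needs no formula for the exponent of a CQ.

The theorem concerns exponents. The queries $U_d$ can be very large, and we make no claim about constant factors. For general degree constraints, we obtain an algorithm for the polymatroid bound but not for the true exponent, for which none is known even for CQs.

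The sections are organized as follows.

- Section 2 fixes notation, and Section 3 constructs the adornments $U_d$.
- Section 4 proves the main theorem and derives the entropic and polymatroid bounds.
- Section 5 considers the exponent $b=0$. For cardinalities together with unary functional dependencies that hold up to subpolynomial multiplicity, we compute the size exponent exactly. For exact keys, we show that this is impossible.
- Section 6 addresses the average-case question of [23] for every positive, constant-free program. We determine typical and expected size exponents outside an exceptional set of densities that is countable on each ray.
- Section 7 turns the polymatroid bound into a bound on evaluation time under polynomial degree constraints.

Two lemmas that adapt known results are proved in the appendix.

## 2 Preliminaries

*Datalog.* All programs are positive, safe, and free of constants. We fix a program $\Pi$ and an IDB predicate $q$ of arity $k$, and write $q(D)$ for the relation derived from a finite database $D$. EDB predicates have arities between $1$ and $r$. Every rule has at most $w+1$ variables, where $w\ge1$.

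*Conjunctive queries.* A CQ is a formula built from EDB atoms and equalities using $\wedge$ and $\exists$. Its *rank* is the nesting depth of its quantifiers. After eliminating equalities, we view a CQ as a set of atoms with a tuple of head variables, possibly with repetitions. We require every head variable to occur in an atom.

We have $F\subseteq F'$ if and only if there is a homomorphism from $F'$ to $F$ that preserves the head [8]. A CQ is contained in a UCQ if and only if it is contained in one of the disjuncts [22].

*Expansions.* An *expansion tree* is a finite tree whose nodes are labeled by variable-disjoint copies of rules. The root has head predicate $q$. Each node has one child for every IDB atom in its body, and the head of that child has the same predicate as the atom. The associated *expansion* is the CQ obtained by identifying the arguments of each IDB body atom with those of the child's head, and then collecting all EDB atoms. Its head is that of the root.

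The query $q$ is the union of its expansions, and we assume that there is at least one. Each variable of an expansion occupies a connected set of nodes, so every expansion has treewidth at most $w$. It is decidable whether $q$ is contained in a given UCQ [10, 12].

*Treedepth.* An *elimination forest* of a graph is a rooted forest on its vertices in which every edge of the graph joins a vertex to one of its ancestors. The *treedepth* is the least possible number of vertices on a longest branch of such a forest. Every clique lies on a single branch.

## 3 Adornments of Bounded Rank

### 3.1 Basic Definitions

**Definition 3.1 (relaxation).** Let $X$ be a set of non-head variables of an expansion $E$. The CQ $E^X$ is obtained by replacing every occurrence of a variable of $X$ by a wildcard, that is, by a fresh existential variable.

Clearly $E\subseteq E^X$. The size bounds of [1] correspond to taking for $X$ all non-head variables. In that case $E^X$ can be written with rank at most $r$.

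Up to equivalence, there are finitely many CQs with $k$ free variables and rank at most $d$. A list of representatives can be computed by induction on $d$. This class is closed under conjunction, so the following definition makes sense. It is a form of the rank-bounded cores used by Rossman [21].

**Definition 3.2 (rank-$d$ adornment).** For $d\ge r$ and an expansion $E$, let $\rho_d(E)$ be the conjunction of all CQs of rank at most $d$ that contain $E$. Let

$$
U_d=\bigcup_E\rho_d(E),
$$

where $E$ ranges over the expansions of $q$.

**Proposition 3.3.** *The query $U_d$ is a UCQ, and it is the least union of CQs of rank at most $d$ that contains $q$. It can be computed from $\Pi$, $q$, and $d$.*

*Proof.* Each $\rho_d(E)$ has rank at most $d$ and contains $E$. Hence $U_d$ is equivalent to a finite union, and it contains $q$.

Suppose that $q\subseteq F_1\cup\dots\cup F_m$, where each $F_i$ has rank at most $d$. Every expansion $E$ is contained in some $F_i$, and then $\rho_d(E)\subseteq F_i$. So $U_d$ is least.

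To compute it, list all unions of representatives, keep those that contain $q$, and select one that is contained in all the others. ∎

### 3.2 Covering an Expansion by Relaxations

We use the fractional treedepth-fragility of graphs of bounded treewidth, in a version of a result of Dvořák and Sereni [15]. Appendix A gives a proof with the parameters stated here.

**Lemma 3.4.** *Let $G$ have treewidth at most $w$, and let $a\ge1$ be an integer. There are $a^w$ sets of vertices, not necessarily distinct, such that each vertex lies in at most a fraction $w/a$ of them, and deleting any one of them leaves a graph of treedepth at most $a^w$.*

For the rest of Sections 3 and 4, let $a\ge1$ be an integer and let

$$
t=a^w,\qquad s=wa^{w-1},\qquad d\ge a^w+r.
$$

Note that $s/t=w/a$.

**Lemma 3.5.** *Every expansion $E$ has sets $X_1,\dots,X_t$ of non-head variables such that each variable lies in at most $s$ of them, and $\rho_d(E)\subseteq E^{X_j}$ for all $j$.*

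*Proof.* Let $G$ be the graph on the non-head variables of $E$ in which two variables are adjacent when they share an atom. Apply Lemma 3.4 to $G$.

To write $E^{X_j}$ as a formula, nest the quantifiers along an elimination forest of $G-X_j$ of depth at most $t$. The variables of an atom that belong to this forest lie on one branch. Place the atom at the deepest of them, or at the top level if there is none, and quantify its wildcards there. The resulting formula has rank at most $t+r$ and contains $E$. It is therefore equivalent to a conjunct of $\rho_d(E)$. ∎

## 4 Worst-Case Sizes of IDB Relations

### 4.1 Statistics and Size Exponents

**Definition 4.1 (statistic).** Let $T$ be a relation, let $I$ be a set of its attributes, and let $1\le p\le\infty$. The *degree vector* of $T$ lists, for every assignment of values to $I$, the number of tuples of $T$ that agree with it. We write $\|T\|_{I,p}$ for the $\ell_p$-norm of this vector.

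A *statistic* is a triple $\sigma=(V,I,p)$, where $V$ is a UCQ over the EDB predicates, called its *view*. Its value on $D$ is $\sigma(D)=\|V(D)\|_{I,p}$.

Thus $p=1$ gives a cardinality and $p=\infty$ gives a maximum degree.

Throughout, $\Sigma$ is a finite set of statistics that includes the cardinality of every EDB relation. We let $v$ bound the arity of every view and the number of variables in each of its disjuncts.

**Definition 4.2 (size exponent).** Let $b\in[0,\infty)^\Sigma$. A database $D$ *satisfies $b$ at scale* $N>1$ if $\sigma(D)\le N^{b_\sigma}$ for all $\sigma\in\Sigma$. For a query $Q$, put

$$
\omega(Q,b)=\limsup_{N\to\infty}\ \log_N\max\{|Q(D)| : D\text{ satisfies }b\text{ at scale }N\},
$$

where $N$ ranges over the reals. Also put

$$
\omega^+(Q,b)=\lim_{\eta\downarrow0}\omega(Q,b+\eta),
$$

where $b+\eta$ denotes $b$ with $\eta$ added to every entry.

The exponent $\omega^+$ allows every bound a subpolynomial slack. Let $b_{\min}$ and $b_{\max}$ be the least and greatest entries of $b$. The function $\omega(Q,\cdot)$ is monotone, and replacing $N$ by $N^\lambda$ shows that $\omega(Q,\lambda b)=\lambda\,\omega(Q,b)$. If $b_{\min}>0$, it follows that

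$$
\omega(Q,b+\eta)\le(1+\eta/b_{\min})\,\omega(Q,b),\tag{1}
$$

and hence $\omega^+(Q,b)=\omega(Q,b)$.

### 4.2 Tightness of the Adornments

We now convert a database on which an adornment is large into one on which an expansion is large. The construction is related to the truncated products with which Nešetřil and Ossona de Mendez [20] turn local homomorphisms into global ones.

**Definition 4.3 (wildcard power).** Let $*$ be a value not occurring in $D$. The database $D_*$ consists of all facts obtained from facts of $D$ by replacing any set of entries, possibly empty, with $*$.

The elements of $D^{t,s}$ are the vectors in $(\mathrm{adom}(D)\cup\{*\})^t$ that have at most $s$ coordinates equal to $*$. A fact over these vectors belongs to $D^{t,s}$ if each of its $t$ coordinate projections belongs to $D_*$.

**Lemma 4.4.** *For every expansion $E$ and database $D$,*

$$
|E(D^{t,s})|\ge|\rho_d(E)(D)|^t.
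$$

*Proof.* Take $X_1,\dots,X_t$ from Lemma 3.5, and let $\bar c_1,\dots,\bar c_t$ be any answers of $\rho_d(E)$ on $D$. For each $j$, there is a homomorphism $g_j\colon E^{X_j}\to D$ that sends the head to $\bar c_j$.

Define $f_j(z)=*$ for $z\in X_j$, and $f_j(z)=g_j(z)$ for the other variables of $E$. The image of an atom of $E$ under $f_j$ is the image of its relaxation under $g_j$, with some entries replaced by $*$. So $f_j$ is a homomorphism from $E$ to $D_*$.

Each variable lies in at most $s$ of the sets $X_j$. Hence $z\mapsto(f_1(z),\dots,f_t(z))$ is a homomorphism from $E$ to $D^{t,s}$. The image of the head determines $(\bar c_1,\dots,\bar c_t)$. ∎

**Lemma 4.5.** *Let $n=|\mathrm{adom}(D)|$. For every $\sigma\in\Sigma$,*

$$
\sigma(D^{t,s})\le 2^t\cdot\max(1,\sigma(D))^t\cdot(n+1)^{v^2s}.
$$

*Proof.* Let $\sigma=(V,I,p)$, and consider a homomorphism from a disjunct of $V$ to $D^{t,s}$. Let $J$ be the set of coordinates in which some variable receives $*$. Then $|J|\le vs$. The facts of $D_*$ without $*$ are exactly those of $D$, so every coordinate outside $J$ is a homomorphism to $D$.

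Let $A$ be the full relation on $\mathrm{adom}(D)\cup\{*\}$ of the same arity as $V$. We have shown that

$$
V(D^{t,s})\subseteq\bigcup_{J\subseteq[t],\ |J|\le vs}V(D)^{[t]\setminus J}\times A^J,
$$

where products of relations are taken coordinatewise.

The quantity $\|\cdot\|_{I,p}$ is monotone under inclusion. It is subadditive under unions, by the triangle inequality. It is multiplicative under coordinatewise products, since degrees multiply. Finally, $\|A\|_{I,p}\le|A|\le(n+1)^v$. The bound follows. ∎

**Theorem 4.6.** *For every $\Sigma$, every $b\in[0,\infty)^\Sigma$, and every $\eta>b_{\max}v^2w/a$,*

$$
\omega(q,b)\le\omega(U_d,b)\le\sup_E\omega(E,b+\eta)\le\omega(q,b+\eta),\tag{2}
$$

*where $E$ ranges over the expansions of $q$. Consequently:*

1. *If $b_{\min}>0$, then $\omega(q,b)=\sup_E\omega(E,b)=\lim_{d\to\infty}\omega(U_d,b)$. More precisely,*
$$
\omega(U_d,b)\le\Bigl(1+\frac{b_{\max}}{b_{\min}}\cdot\frac{v^2w}{a}\Bigr)\,\omega(q,b).
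$$
2. *For every $b$, including those with zero entries, $\omega^+(q,b)=\lim_{d\to\infty}\omega^+(U_d,b)$.*

*Proof.* The outer inequalities in (2) hold because $E\subseteq q\subseteq U_d$.

For the middle one, choose $N_i\to\infty$ and databases $D_i$ that satisfy $b$ at scale $N_i$, with $\log_{N_i}|U_d(D_i)|\to\omega(U_d,b)$. Since $U_d$ has finitely many disjuncts, we may pass to a subsequence on which one fixed disjunct $\rho_d(E)$ supplies a constant fraction of the answers. Lemma 4.4 then gives

$$
|E(D_i^{t,s})|\ge(N_i^t)^{\omega(U_d,b)-o(1)}.
$$

The cardinality bounds imply $|\mathrm{adom}(D_i)|+1=O(N_i^{b_{\max}})$. By Lemma 4.5, every $\sigma\in\Sigma$ has

$$
\sigma(D_i^{t,s})=O\bigl(N_i^{\,tb_\sigma+b_{\max}v^2s}\bigr)=O\bigl((N_i^t)^{\,b_\sigma+b_{\max}v^2w/a}\bigr).
$$

For large $i$, the database $D_i^{t,s}$ therefore satisfies $b+\eta$ at scale $N_i^t$. Thus $\omega(E,b+\eta)\ge\omega(U_d,b)$, which proves (2).

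If $b_{\min}>0$, then (1) and (2) give

$$
\omega(q,b)\le\omega(U_d,b)\le(1+\eta/b_{\min})\sup_E\omega(E,b)\le(1+\eta/b_{\min})\,\omega(q,b).
$$

Letting $\eta$ decrease to $b_{\max}v^2w/a$, and then letting $a\to\infty$, proves the first claim.

For the second claim, fix $\eta>0$ and apply (2) to $b+\eta$. For all sufficiently large $d$,

$$
\omega^+(q,b)\le\omega^+(U_d,b)\le\omega(U_d,b+\eta)\le\omega(q,b+2\eta).
$$

Now let $\eta\to0$. ∎

Since $\omega(q,b)\le kb_{\max}$, the first claim also gives an explicit additive error. Hence, for any $\Sigma$ and positive rational $b$, an algorithm that approximates the exponents of CQs to any precision yields such an algorithm for datalog.

### 4.3 Entropic and Polymatroid Bounds

A *base statistic* is one whose view is a projection of a single EDB relation. Suppose that $\Sigma$ consists of base statistics.

Let $F$ be a CQ and let $h$ be a function on sets of its variables. Consider an $R$-atom of $F$ and a statistic $\sigma=(V,I,p)$ on $R$. Let $Y$ be the set of variables of the atom at the attributes of $V$, and let $Z\subseteq Y$ be those at $I$. We call $h$ *feasible for $b$* if every such pair satisfies

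$$
h(Y)-(1-1/p)\,h(Z)\le b_\sigma.\tag{3}
$$

Two bounds are obtained by maximizing the value of a feasible $h$ on the set of head variables [3]:

- The *entropic bound* $\mathrm{ent}(F,b)$ is the supremum over positive multiples of entropy functions of finitely valued random variables.
- The *polymatroid bound* $\mathrm{pm}(F,b)$ is the maximum over monotone submodular functions with $h(\emptyset)=0$. It is the value of a linear program.

The following is known for full CQs [3]. Appendix B gives the standard argument in a form that covers projections and self-joins.

**Lemma 4.7.** *If $\Sigma$ consists of base statistics and $b_{\min}>0$, then every CQ $F$ satisfies $\omega(F,b)=\mathrm{ent}(F,b)\le\mathrm{pm}(F,b)$.*

Define $\mathrm{pm}(q,b)=\sup_E\mathrm{pm}(E,b)$, and let $\mathrm{pm}(U_d,b)$ be the maximum over the disjuncts of $U_d$.

**Theorem 4.8.** *If $\Sigma$ consists of base statistics and $b_{\min}>0$, then*

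$$
\omega(q,b)=\sup_E\mathrm{ent}(E,b)\le\mathrm{pm}(q,b)
$$

*and*

$$
\mathrm{pm}(q,b)\le\mathrm{pm}(U_d,b)\le\Bigl(1+\frac{b_{\max}}{b_{\min}}\cdot\frac{rw}{a}\Bigr)\mathrm{pm}(q,b).
$$

*In particular, for rational $b$, the bound $\mathrm{pm}(q,b)$ can be computed to any precision.*

*Proof.* The first display follows from Theorem 4.6 and Lemma 4.7.

If $F\subseteq F'$, then a feasible polymatroid for $F$ pulls back along the homomorphism $F'\to F$ to a feasible polymatroid for $F'$ with the same value. So $\mathrm{pm}$ is monotone under containment, and $\mathrm{pm}(q,b)\le\mathrm{pm}(U_d,b)$.

Now fix an expansion $E$ and the sets $X_j$ of Lemma 3.5. Let $h_j$ be an optimal polymatroid for $E^{X_j}$. By monotonicity, its value on the head is at least $\mathrm{pm}(\rho_d(E),b)$. Define a polymatroid on the variables of $E$ by

$$
h(S)=\frac1t\sum_{j=1}^t h_j(S\setminus X_j).
$$

Its value on the head is also at least $\mathrm{pm}(\rho_d(E),b)$.

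Consider constraint (3) for some atom. If the atom avoids $X_j$, the $j$-th summand satisfies the constraint. Otherwise, the left side of (3) for that summand is at most $h_j(Y\setminus X_j)$. This is at most $b_{\max}$, by the cardinality constraint of the relaxed atom. The second case occurs for at most $rs$ indices.

Hence $h$ is feasible for $b+b_{\max}rw/a$. Dividing $h$ by $1+b_{\max}rw/(ab_{\min})$ makes it feasible for $b$, which proves the remaining inequality. Computability follows from Proposition 3.3, linear programming, and $\mathrm{pm}(q,b)\le kb_{\max}$. ∎

## 5 Keys and Near-Keys

When some exponent in $b$ is zero, the expansions no longer determine the size of $q$, as Example 1.1 shows. We examine the most common case.

A *unary dependency* on $R$ is the statistic that gives the largest number of values of one attribute occurring with a single value of another. With exponent $0$, it is a functional dependency under $\omega$. Under $\omega^+$, it permits $N^{o(1)}$ values, and we speak of *near-keys*. For CQs with single-attribute keys, the exponent can be computed by the method of Gottlob, Lee, Valiant, and Valiant [17]. For datalog, near-keys and keys behave very differently.

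### 5.1 An Exact Exponent for Near-Keys

**Theorem 5.1.** *Let $\Sigma$ consist of the cardinalities, with rational exponents $b_R>0$, and of unary dependencies with exponent $0$. One can compute a rational number $\kappa$ for which the following hold with some constant $C$.*

1. *If $N,\Delta\ge1$, every $R$ has at most $N^{b_R}$ tuples, and every dependency has value at most $\Delta$, then $|q(D)|\le C\Delta^CN^\kappa$.*
2. *For all large $N$, there is a database in which every $R$ has at most $N^{b_R}(\log N)^C$ tuples, every dependency has value at most $(\log N)^C$, and $|q(D)|\ge2^{-k}N^\kappa$.*

*In particular, $\omega^+(q,b)=\kappa$.*

*Proof.* The *dependency graph* of an expansion or a database has an edge $z\to z'$ whenever some atom has $z$ at the determining attribute of a dependency and $z'$ at the determined attribute.

Let $E$ have head $(x_1,\dots,x_k)$. Define $H_L(E)$ to be the set of pairs $(R,S)$, with $S\subseteq[k]$, for which there is an $R$-atom such that each $x_i$ with $i\in S$ is reachable in at most $L$ steps from some variable of that atom.

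Call a set $H$ of such pairs *persistent* if, for every $L$, some expansion $E$ has $H_L(E)\subseteq H$. Put

$$
\kappa(H)=\max\Bigl\{\sum_{i=1}^k y_i \;:\; y\ge0,\ \ \sum_{i\in S}y_i\le b_R\text{ for all }(R,S)\in H\Bigr\}.
$$

This is a weighted fractional edge cover number, written in dual form. It is finite for persistent $H$, because every head variable occurs in an atom. Let $\kappa$ be the maximum of $\kappa(H)$ over persistent sets.

*Upper bound.* For each non-persistent $H$, choose $L_H$ such that no expansion has $H_{L_H}(E)\subseteq H$. Let $L_0$ be at least all these finitely many numbers. Since $H_L(E)$ grows with $L$, the set $H_{L_0}(E)$ is persistent for every $E$.

Let $T_{R,S}$ consist of the tuples indexed by $S$ whose entries are all reachable in $D$, within $L_0$ steps, from the entries of a single $R$-fact. Then $|T_{R,S}|=O(N^{b_R}\Delta^{kL_0})$.

Homomorphisms preserve edges of the dependency graph. So every answer of $E$ lies in the join of the relations $T_{R,S}$ with $(R,S)\in H_{L_0}(E)$. There are finitely many such joins, and the AGM bound [5] gives the first claim.

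*Lower bound.* Choose a persistent $H$ and a vector $y$ that attain $\kappa$. Put $\ell_i=\lfloor y_i\log_2N\rfloor$ and $L=\lceil\kappa\log_2N\rceil$. Choose $E$ with $H_L(E)\subseteq H$. For each variable $z$ of $E$, let

$$
\lambda_i(z)=\max\bigl(0,\ \ell_i-\mathrm{dist}(z,x_i)\bigr),
$$

where $\mathrm{dist}$ is the directed distance in the dependency graph.

For every choice of bit strings $u_i\in\{0,1\}^{\ell_i}$, map $z$ to the $k$-tuple whose $i$-th entry is the prefix of $u_i$ of length $\lambda_i(z)$. Let $D$ consist of the images of all atoms under all these maps. The image of the head determines every $u_i$, so $|q(D)|\ge2^{-k}N^\kappa$.

Along an edge $z\to z'$, we have $\lambda_i(z')\le\lambda_i(z)+1$. Each entry of the image of $z'$ is thus a prefix or a one-bit extension of the corresponding entry for $z$. Every dependency therefore has value at most $(L+3)^k$.

For an $R$-atom, let $S$ be the set of $i$ for which $\lambda_i$ is positive on some variable of the atom. Then $(R,S)\in H$. An image of the atom is determined by at most $kr$ prefix lengths and by the strings $u_i$ with $i\in S$. Hence $R$ has at most $(L+1)^{kr}N^{b_R}$ tuples, regardless of the size of $E$. This proves the second claim.

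*Computability.* It remains to decide persistence. We use a theorem of Colcombet and Löding [11], from the theory of cost functions that has also been applied to boundedness of guarded programs [7]. It implies that, for a formula $\varphi(Z)$ of monadic second-order logic (MSO) and a regular set of finite trees, one can decide whether there is an $m$ such that every tree in the set has a set $Z$ of at most $m$ nodes satisfying $\varphi$.

Expansion trees form a regular set over the alphabet of rules. Identity of variable occurrences is the transitive closure of a relation between adjacent nodes, so it is MSO-definable. Hence the following is an MSO formula $\varphi_H(Z)$: there are a pair $(R,S)\notin H$ and an $R$-atom from which every $x_i$, $i\in S$, is reachable using only edges contributed by the nodes in $Z$.

If $H_L(E)\not\subseteq H$, then some set of at most $kL$ nodes satisfies $\varphi_H$. Conversely, if $Z$ satisfies $\varphi_H$, then $H_{(w+1)|Z|}(E)\not\subseteq H$, because the nodes of $Z$ contain at most $(w+1)|Z|$ variables. So a uniform bound $m$ exists exactly when $H$ is not persistent. ∎

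### 5.2 Exact Keys

Exact keys can force values to be equal, and a program can exploit this to check a computation. Abiteboul and Hull [2] showed that it is undecidable whether derived relations satisfy a functional dependency. The next reduction is in the same spirit.

**Theorem 5.2.** *Fix $k\ge2$. Let the EDB be one ternary relation $T$ with at most $N$ tuples, whose first attribute is a key. No algorithm distinguishes $k$-ary datalog queries with $\omega(q,b)\le1$ from those with $\omega(q,b)=k$.*

*Proof.* Take an instance of Post's correspondence problem with nonempty words over two letters. Encode the letters as $001$ and $011$, and let $(u_i,v_i)$ be the encoded pairs.

For a bit string $u=j_1\cdots j_m$, write $[x,u,y]$ for the conjunction

$$
T(x,c_{j_1},z_1),\ T(z_1,c_{j_2},z_2),\ \dots,\ T(z_{m-1},c_{j_m},y)
$$

with fresh intermediate variables. Here $c_0$ and $c_1$ are variables. The program has the following rules, the first two for every $i$:

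$$
\begin{aligned}
P(y,z,c_0,c_1)&\gets[x,u_i,y],\ [x,v_i,z],\\
P(y,z,c_0,c_1)&\gets P(y',z',c_0,c_1),\ [y',u_i,y],\ [z',v_i,z],\\
C(c_0,c_1)&\gets P(y,z,c_0,c_1),\ T(y,c_1,\_),\ T(z,c_1,\_),\\
q(x_1,\dots,x_k)&\gets C(x_1,c),\dots,C(x_k,c).
\end{aligned}
$$

A derivation of $C(c_0,c_1)$ gives two walks that start at the same element and spell $u1$ and $v1$, where $u$ and $v$ are the concatenations for one index sequence. By the key, the walks use the same tuples for as long as both continue.

Suppose that the instance has no solution. Then $u\ne v$. Since $\{001,011,1\}$ is a prefix code, $u1$ and $v1$ differ at a position present in both. This forces $c_0=c_1$. Every answer of $q$ then repeats a single value from the second column of $T$, so $|q(D)|\le N$.

Suppose instead that a solution gives $u=v$. Take $\lfloor N/(|u|+1)\rfloor$ disjoint paths spelling $u1$. Give each path its own value for $c_0$, and give all of them the same value for $c_1$. The key holds, and $q$ has $\Omega(N^k)$ answers. ∎

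**Corollary 5.3.** *In the setting of Theorem 5.2, there is a query $q$ with $\omega(q,b)\le1$ such that $\omega(U,b)=k$ for every UCQ $U\supseteq q$.*

*Proof.* The exponents $\omega(U_d,b)$ are computable rationals, by Proposition 3.3 and [17]. They all equal $k$ for solvable instances. If every unsolvable instance had some $d$ with $\omega(U_d,b)<k$, unsolvability would be recursively enumerable, which it is not. Finally, every UCQ that contains $q$ contains some $U_d$. ∎

Thus $\omega^+$ cannot be replaced by $\omega$ in the second claim of Theorem 4.6.

## 6 Sizes of IDB Relations on Random Databases

We use the average-case model of [5]. Give each EDB predicate $R$ an exponent $\alpha_R>0$. The random database $D_n$ has domain $[n]$ and contains each possible $R$-fact independently, with a probability $p_R(n)=n^{-\alpha_R+o(1)}$.

The closest earlier result is that of Kolesnik et al. [19], who determine the threshold exponent of graph bootstrap percolation for every graph. That process is a particular recursive rule with inequalities. Like them, we retain the dense part of a witness and attach fresh copies of the rest. We use this idea to count the answers of arbitrary programs, including at densities where only a vanishing fraction of the tuples is derived. The underlying calculus of closed substructures comes from the logic of sparse random graphs [6, 25].

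### 6.1 Typical and Expected Exponents

A *structure* is a finite set of elements with a set of EDB facts over them. Substructures need not be induced. If $F$ has $\nu(F)$ elements and $e_R(F)$ facts with predicate $R$, put

$$
\delta_\alpha(F)=\nu(F)-\sum_R\alpha_R\,e_R(F).
$$

The expected number of embeddings of $F$ into $D_n$ is $n^{\delta_\alpha(F)+o(1)}$. A structure is *$\alpha$-sparse* if $\delta_\alpha$ is nonnegative on all its substructures.

**Definition 6.1 (witness exponents).** A *witness* is a pair $(W,\bar c)$ with $\bar c\in q(W)$. Its *dimension* $\dim_\alpha(W,\bar c)$ is the minimum of $\delta_\alpha(F)$ over the substructures $F\subseteq W$ that contain the entries of $\bar c$.

Let $\bar\theta(\alpha)$ be the supremum of the dimensions of all witnesses. Let $\theta(\alpha)$ be the supremum over $\alpha$-sparse witnesses, or $-\infty$ if there are none.

We call $\alpha$ *regular* if $\lambda\mapsto\theta(\lambda\alpha)$ and $\lambda\mapsto\bar\theta(\lambda\alpha)$ are both continuous at $\lambda=1$, as maps into the extended reals.

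Both functions are monotone, so all but countably many points on each ray are regular. Note that $\theta$ takes values in $\{-\infty\}\cup[0,k]$.

**Theorem 6.2.** *Let $\alpha$ be regular.*

1. *With probability tending to $1$, $|q(D_n)|=n^{\theta(\alpha)+o(1)}$. For $\theta(\alpha)=-\infty$, this means that $q(D_n)$ is empty.*
2. *$\mathbb E\,|q(D_n)|=n^{\bar\theta(\alpha)+o(1)}$.*
3. *Given $\Pi$, $q$, and a rational regular $\alpha$, both exponents can be computed to any precision.*

In particular, Boolean datalog queries obey a zero–one law at regular densities. By contrast, this law fails for least fixed-point logic on $G(n,n^{-\alpha})$ for irrational $\alpha\in(0,1)$ [24].

**Example 6.3.** Consider transitive closure. A path with $\ell$ edges has $\delta_\alpha=1+\ell(1-\alpha)$. This gives $\theta(\alpha)=2$ for $\alpha<1$, and $\theta(\alpha)=2-\alpha$ for $1\le\alpha\le2$. The point $\alpha=1$ has to be excluded: at edge probability $c/n$, the size exponent is $1$ for $c<1$ and $2$ for $c>1$ [18].

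### 6.2 Bounded Descriptions of Answers

Fix $0<\varepsilon<1$ and $m\ge0$. Put

$$
\beta=(1-\varepsilon)\alpha,\qquad M=\lceil(w+1+m)/\varepsilon\rceil.
$$

A structure is *tame* if $\delta_\alpha(F)\ge-m$ for all its substructures $F$ with at most $2M$ elements. A substructure $B\subseteq W$ is *closed* in $W$ if $\delta_\beta(F)\ge\delta_\beta(B)$ whenever $B\subseteq F\subseteq W$.

Adding a fact lowers $\delta_\beta$, so a closed substructure contains all facts of $W$ over its elements. The identity

$$
\delta_\beta(F\cup F')+\delta_\beta(F\cap F')=\delta_\beta(F)+\delta_\beta(F')\tag{4}
$$

has two further consequences.

- **(a)** If $B$ is closed in $W$, then $\delta_\beta(F)\ge\delta_\beta(F\cap B)$ for every $F\subseteq W$. In particular, being closed is transitive.
- **(b)** If $B$ is closed in $W$ and $W\cap C=B$, then $C$ is closed in $C\cup W$. Indeed, for $C\subseteq F\subseteq C\cup W$ we have $\delta_\beta(F)-\delta_\beta(C)=\delta_\beta(F\cap W)-\delta_\beta(B)\ge0$.

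In the next lemma, the structures $B$ play the role of adornments that are valid on tame databases.

**Lemma 6.4.** *There is a number $S$, computable from $\Pi$ and $M$, with the following property. Let $D$ be tame and $\bar c\in q(D)$. Then there are a substructure $B\subseteq D$ containing $\bar c$ with at most $M$ elements, and a witness $(W,\bar c)$ with at most $S$ elements, such that $B$ is closed in $W$ and $\dim_\beta(W,\bar c)=\delta_\beta(B)$.*

The witness $W$ need not be a substructure of $D$.

*Proof.* Let $A$ be a set of at most $w+1$ elements of $D$. Minimize $\delta_\beta$ over the substructures of $D$ that contain $A$ and have at most $2M$ elements. Every minimizer $F$ satisfies

$$
w+1\ge\delta_\beta(F)=(1-\varepsilon)\delta_\alpha(F)+\varepsilon\nu(F)\ge\varepsilon\nu(F)-m,
$$

so it has at most $M$ elements.

Suppose that $A\subseteq A'$ are two such sets, with minimizers $F$ and $F'$. Then $F\cup F'$ is a candidate for $A'$. By (4), $F\cap F'$ is a minimizer for $A$. Hence each $A$ has a least minimizer $\mathrm{cl}(A)$, and $\mathrm{cl}(A)\subseteq\mathrm{cl}(A')$. By minimality, $\mathrm{cl}(A)$ is closed in $\mathrm{cl}(A')$ and contains all facts of $D$ over $A$.

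We process the IDB facts $p(\bar c)$ of $D$ in order of derivation. For each, we build a structure $W$ in which $\mathrm{cl}(\bar c)$ is closed and $p(\bar c)$ is derivable. The *type* of the fact consists of $p$ and the isomorphism type of $(\mathrm{cl}(\bar c),\bar c)$. If an earlier fact has the same type, we take a copy of its structure.

Otherwise, consider a ground rule that derives $p(\bar c)$ from earlier IDB facts $p_1(\bar c_1),\dots,p_\mu(\bar c_\mu)$. Let $A$ be the set of its elements and let $C=\mathrm{cl}(A)$. Then $C$ contains the EDB facts of the rule and every $\mathrm{cl}(\bar c_i)$.

Take the structures $W_i$ already built for these facts, rename their elements outside $\mathrm{cl}(\bar c_i)$ to fresh ones, and put

$$
W=C\cup W_1\cup\dots\cup W_\mu.
$$

The fact $p(\bar c)$ is derivable in $W$. Each $W_i$ meets $C\cup W_1\cup\dots\cup W_{i-1}$ exactly in $\mathrm{cl}(\bar c_i)$. By (a) and (b), $C$ is closed in $W$, and hence so is $\mathrm{cl}(\bar c)$.

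The largest size built so far increases only when a new type appears, and then from $z$ to at most $M+\mu z$. The number of types has a computable bound. This gives $S$.

Finally, let $B=\mathrm{cl}(\bar c)$. If $F\subseteq W$ contains $\bar c$, then $\delta_\beta(F)\ge\delta_\beta(F\cap B)\ge\delta_\beta(B)$, by (a) and minimality. Thus $\dim_\beta(W,\bar c)=\delta_\beta(B)$. ∎

*Proof of Theorem 6.2.* Write $\theta^S$ and $\bar\theta^S$ for the two suprema restricted to witnesses with at most $S$ elements.

*Lower bounds.* Fix a witness $(W,\bar c)$. Let $X$ count its embeddings into $D_n$, and let $Y$ count the ordered pairs of embeddings that agree on $\bar c$. By Cauchy–Schwarz, $|q(D_n)|\cdot Y\ge X^2$.

The expected number of pairs whose images intersect in a copy of $F\subseteq W$ is at most $n^{2\delta_\alpha(W)-\delta_\alpha(F)+o(1)}$. Therefore

$$
\mathbb EX=n^{\delta_\alpha(W)+o(1)},\qquad \mathbb EY\le n^{2\delta_\alpha(W)-\dim_\alpha(W,\bar c)+o(1)}.
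$$

A second application of Cauchy–Schwarz gives

$$
\mathbb E|q(D_n)|\ge(\mathbb EX)^2/\mathbb EY\ge n^{\dim_\alpha(W,\bar c)-o(1)}.
$$

Taking the supremum over witnesses proves the lower bound in claim 2.

Now let $W$ be $(1+\varepsilon)\alpha$-sparse. Then $\delta_\alpha(F)>0$ for every nonempty $F\subseteq W$, so the same count of pairs gives $\mathrm{Var}\,X=o((\mathbb EX)^2)$. With probability tending to $1$, we have $X\ge\mathbb EX/2$ and $Y\le(\log n)\,\mathbb EY$. Hence $|q(D_n)|\ge n^{\dim_\alpha(W,\bar c)-o(1)}$. Since $\dim_\alpha\ge\dim_{(1+\varepsilon)\alpha}$, the typical exponent is at least $\theta((1+\varepsilon)\alpha)$.

*Upper bound on the typical size.* Take $m=0$. By the first moment method, $D_n$ is tame with probability tending to $1$. In a tame database, the structure $B$ of Lemma 6.4 is $\alpha$-sparse, so $W$ is $\beta$-sparse by (a). Every answer therefore lies in a substructure $B$ with at most $M$ elements and

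$$
\delta_\alpha(B)\le\delta_\beta(B)\le\theta^S(\beta).\tag{5}
$$

There are finitely many isomorphism types of $B$. By Markov's inequality, $|q(D_n)|\le n^{\theta^S(\beta)+o(1)}$ with probability tending to $1$.

Every $\alpha$-sparse witness is itself tame. Applying (5) to it gives

$$
\theta(\alpha)\le\theta^S(\beta)\le\theta(\beta).\tag{6}
$$

Letting $\varepsilon\to0$ and using regularity proves claim 1.

*Upper bound on the expected size.* Choose any witness $(W_0,\bar c_0)$, for example an expansion, and an integer $m\ge k-\dim_\alpha(W_0,\bar c_0)$.

Every witness of dimension at least $k-m$ is tame, because adding the entries of its answer to a substructure raises $\delta_\alpha$ by at most $k$. These witnesses include $(W_0,\bar c_0)$, so they determine $\bar\theta(\alpha)$. Lemma 6.4 now gives

$$
\bar\theta(\alpha)\le\bar\theta^S(\beta)\le\bar\theta(\beta).\tag{7}
$$

The database $D_n$ fails to be tame with probability $O(n^{-m})$. This event contributes $O(n^{k-m})=O(n^{\bar\theta(\alpha)})$ to the expectation. By Lemma 6.4, tame databases contribute at most $n^{\bar\theta^S(\beta)+o(1)}$. Letting $\varepsilon\to0$ proves claim 2.

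*Computability.* For rational $\alpha$ and $\varepsilon$, the middle terms of (6) and (7) can be found by finite search. They are upper bounds that converge to the two exponents as $\varepsilon\to0$. Enumerating witnesses gives lower bounds that converge to the same values. For each exponent, run both procedures until the bounds are sufficiently close or the upper bound is $-\infty$. ∎

## 7 Complexity Bounds for Evaluation

We return to the worst case. Let $\Sigma$ consist of base statistics with $p\in\{1,\infty\}$, that is, of cardinality and degree constraints, and let $b$ be positive and rational.

We use the single-head case of the PANDA algorithm [4]. For a fixed CQ $F$ and a database that satisfies $b$ at scale $N$, it computes a superset of $F(D)$ in time $(|D|+N^{\mathrm{pm}(F,b)})\cdot\mathrm{polylog}\,N$.

Discard the rules that can never fire. For each remaining rule, choose a rooted tree decomposition of its body whose root bag contains the head variables. For every bag $\chi$, define a new predicate $q_\chi$ by a rule that has the same body and the variables of $\chi$ in its head. Let $\pi$ be the maximum of $\mathrm{pm}(q_\chi,b)$ over all bags.

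**Theorem 7.1.** *Under these assumptions, for every $\varepsilon>0$, the program $\Pi$ can be evaluated in time $O(N^{\max(b_{\max},\pi)+\varepsilon})$ on databases that satisfy $b$ at scale $N$. The implicit constant depends on $\Pi$, $\Sigma$, $b$, and $\varepsilon$.*

*Proof.* By Theorem 4.8, each $q_\chi$ is contained in a computable UCQ whose polymatroid bound is at most $\pi+\varepsilon/2$. Running PANDA on its disjuncts produces a relation $T_\chi\supseteq q_\chi(D)$ within the stated time.

Assign every body atom to a bag that contains its variables. For each tuple $\tau\in T_\chi$ that satisfies the EDB atoms assigned to $\chi$, create one propositional Horn clause:

- Its premises are the IDB atoms assigned to $\chi$, instantiated by $\tau$, and an auxiliary atom $(\chi',\tau|_{\chi\cap\chi'})$ for each child $\chi'$.
- Its conclusion is the instantiated rule head if $\chi$ is the root. Otherwise it is $(\chi,\tau|_{\chi\cap\chi''})$, where $\chi''$ is the parent.

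By the connectedness of tree decompositions, the tuples used to derive a rule head combine into one instance of the rule. So the clauses derive only correct IDB facts.

Conversely, every rule instance whose body holds in the least fixpoint has its projection to $\chi$ in $T_\chi$, for every bag $\chi$. By induction on derivations, the clauses derive all IDB facts. Their least model can be computed in time linear in their size [14]. ∎

## A Deferred Details from Section 3

### A.1 Proof of Lemma 3.4

We follow the layering method of [15]. Adding edges can only increase treedepth, so we may assume that $G$ is chordal and that its cliques have at most $w+1$ vertices.

We use induction on $w\ge0$. For $w=0$, the graph has no edges and the empty set suffices. Let $w\ge1$. Components can be treated separately, so assume that $G$ is connected. Let $L_i$ be the set of vertices at distance $i$ from a fixed vertex.

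*Claim 1. If $C$ is a connected subgraph within the layers after $L_i$, then its neighbors in $L_i$ form a clique.*

This is trivial for $i=0$. For $i\ge1$, suppose that two such neighbors are nonadjacent. Join them by a shortest path with interior in $C$, and by a shortest path with interior in the layers before $L_i$. The two paths form a chordless cycle of length at least four, a contradiction.

*Claim 2. Every clique $K\subseteq L_i$ has at most $w$ vertices.*

Again this is trivial for $i=0$. For $i\ge1$, the neighbors of $K$ in $L_{i-1}$ form a clique by Claim 1. The neighborhoods in $L_{i-1}$ of the individual vertices of $K$ are nonempty. They are also nested, since two incomparable ones would give a chordless cycle of length four. Thus $K$ has a common neighbor in $L_{i-1}$, which proves the claim.

By Claim 2, the induction hypothesis applies to the disjoint union of the graphs $G[L_i]$. It gives sets $Y_1,\dots,Y_{a^{w-1}}$. For $0\le c<a$, put

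$$
X_{j,c}=Y_j\cup\bigcup_{i\equiv c\ (\mathrm{mod}\ a)}L_i.
$$

There are $a^w$ such sets, and each vertex lies in at most a fraction $(w-1)/a+1/a$ of them.

Each component of $G-X_{j,c}$ lies within fewer than $a$ consecutive layers. It therefore suffices to show that any $m$ consecutive layers of $G-Y_j$ induce a graph of treedepth at most $ma^{w-1}$.

We use induction on $m$. Take an elimination forest of depth at most $a^{w-1}$ for the first of these layers. By Claim 1, the neighbors in that layer of any component of the remaining $m-1$ layers lie on one branch. Attach an optimal elimination tree of the component below the deepest such neighbor, or as a separate tree if there is none. The result is an elimination forest of depth at most $ma^{w-1}$. ∎

## B Deferred Details from Section 4

### B.1 Proof of Lemma 4.7

Entropy functions are polymatroids, so $\mathrm{ent}(F,b)\le\mathrm{pm}(F,b)$.

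*Upper bound.* Let $D$ satisfy $b$ at scale $N$, with $F(D)\ne\emptyset$. Choose one homomorphism for each answer, and let $H$ be the entropy function of the uniform distribution on the chosen homomorphisms. By [3, Lemma 4.1], every distribution supported on a relation satisfies

$$
\tfrac1p H(Z)+H(Y\mid Z)\le\log_2\sigma(D),
$$

with $Y$, $Z$, and $\sigma$ as in (3). Hence $H/\log_2N$ is feasible for $b$. Its value on the head is $\log_N|F(D)|$, so $\omega(F,b)\le\mathrm{ent}(F,b)$.

*Lower bound.* Fix $\eta>0$. By continuity of entropy, there are a distribution with rational probabilities, its entropy function $H$, and a number $\lambda>0$ such that $\lambda H$ is feasible for $b+\eta$ and has value at least $\mathrm{ent}(F,b)-\eta$ on the head.

Let $m$ be a common multiple of the denominators. Let $\Omega$ be the set of sequences of $m$ assignments whose empirical distribution is exactly the given one. View each such sequence as one assignment of words of length $m$ to the variables.

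By Stirling's formula, the projection $\Omega_Y$ to a set $Y$ of variables has size $2^{mH(Y)+O(\log m)}$. Permutations of the $m$ positions act transitively on $\Omega$. So for $Z\subseteq Y$, every tuple of $\Omega_Z$ has exactly $|\Omega_Y|/|\Omega_Z|$ extensions in $\Omega_Y$.

Let $D$ consist of the images of all atoms of $F$ under all assignments in $\Omega$. The facts contributed by one atom have norm $|\Omega_Y|\cdot|\Omega_Z|^{1/p-1}$ for the statistic $\sigma$. Taking the union over atoms with the same predicate costs only a constant factor.

For large $m$, the database $D$ therefore satisfies $b+2\eta$ at scale $N=2^{m/\lambda}$, and $F$ has at least $N^{\mathrm{ent}(F,b)-\eta-o(1)}$ answers on it. Thus $\omega(F,b+2\eta)\ge\mathrm{ent}(F,b)-\eta$. Applying (1) and letting $\eta\to0$ completes the proof. ∎
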